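\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\eps}{\epsilon}

\title{Local Kolmogorov Extractors with Constant Advice:\\
Biased Coins Are the Worst Case for Blockwise Linear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear maps applied block by block, we reduce extraction from an arbitrary string to extraction from independent biased coins, using a constant amount of advice. For every fixed block length and every $\eps>0$ we construct $O(1)$ permutations of the $n$ input positions. On average over these permutations, every blockwise linear map obtains from every long string $x$ at least as much randomness as it obtains from $n$ coins of total entropy $C(x)$, up to $\eps n$. In the worst case, $o(n)$ bits of advice do no better. For sources of constant randomness rate we then determine the optimal output rate of extractors that read a fixed number of input bits per output bit. We also show that parities of $O(\log (1/\eps))$ bits, which is the optimal order, extract all but $\eps n$ bits of the randomness with constant advice.
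\end{abstract}

{\bf Keywords:} Kolmogorov extractors, advice, locality, linear codes, monotone expanders.

\section{Introduction}

A Kolmogorov extractor receives an $n$-bit string $x$ of randomness rate $C(x)/n\geq\sigma$ and must produce a string of higher rate. No computable function does this for all $x$, so the extractor also receives a short advice string $\alpha$ that may depend on $x$. Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{FHPVW} reached rate $1-\eps$ in polynomial time with constant advice. Zimand~\cite{Zim} showed that constant advice cannot give rate $1$, whereas $\omega(1)$ bits allow one to extract almost all the randomness at rate $1$. Bienvenu, Csima and Harrison-Trainor~\cite{BCH} found the exact relation between advice and rate for computable extractors.

The extractors in~\cite{Zim,BCH} are exponentially large tables found by exhaustive search. Zimand also sought small circuits, and the corrected version of his result covers only polylogarithmic output length. We ask how simple an extractor with constant advice can be.

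For the simplest weak source, a sequence of independent biased coins, very simple procedures work. Let each coin show $1$ with probability $p\leq 1/2$, so that its entropy is $\sigma=H_2(p)$, where $H_2$ is the binary entropy function. The parity of $\ell$ coins has entropy
\[
r_\ell(\sigma)=H_2\Big(\frac{1-(1-2p)^\ell}{2}\Big).
\]
To keep almost all the entropy, one cuts the sequence into blocks and multiplies each block by the parity-check matrix of a good code. The analysis of these procedures rests on independence, and an arbitrary string of rate $\sigma$ offers nothing of the kind. Our main result is that they nevertheless work for all strings, with arbitrarily small loss in rate, after the bits are rearranged in one of a constant number of ways.

For a matrix $M$ over $\F$ with $w$ columns and at most $w$ rows, let $\phi_M(\sigma)=H(MB)/w$, where $B$ consists of $w$ independent coins of entropy $\sigma$ each. Let $M^*(x)$ be the result of multiplying each of the $\lfloor n/w\rfloor$ consecutive $w$-bit blocks of $x$ by $M$.

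\begin{fact}\label{f:main}
(Informal; see Theorems~\ref{t:main} and~\ref{t:linear}.)
For every $w$ and $\eps>0$ there are $O(1)$ polynomial-time computable permutations $\pi_\alpha$ of the $n$ positions such that, for large $n$, every $x$ and every $M$ with $w$ columns,
\[
\Ex_\alpha\, C\big(M^*(\pi_\alpha x)\big)\ \geq\ n\,\phi_M\big(C(x)/n\big)-\eps n .
\]
In the worst case over $x$, no computable family of linear maps with $o(n)$ bits of advice beats its value on coins by $\eps n$.
\end{fact}

The permutations depend neither on $M$ nor on the rate of $x$. Thus the worst-case design of linear Kolmogorov extractors, at constant source rate, becomes a classical question about codes for the binary symmetric channel. The reduction uses no gates, because the advice only selects a wiring.

We apply this to \emph{locality}, the number of input bits read to compute one output bit once the advice is fixed.

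\begin{fact}\label{f:local}
(Informal; see Theorems~\ref{t:limit} and~\ref{t:parity}.)
Fix $\ell$ and a source rate $\sigma\in(0,1)$. Every output rate below $r_\ell(\sigma)$ is attained with constant advice by $\lfloor n/\ell\rfloor$ parities of disjoint $\ell$-tuples. No computable extractor of locality $\ell$, even a nonlinear and adaptive one, guarantees a rate above $r_\ell(\sigma)$, provided its output length $m$ and advice length $h$ satisfy $m=\omega(h+\log n)$.
\end{fact}

For example, there is a constant number of perfect matchings such that, for every long string of rate $1/2$, adding the matched bits along one of them gives a string of rate at least $0.71$. No such extractor of locality $2$ guarantees $0.72$.

\begin{fact}\label{f:all}
(Informal; see Theorem~\ref{t:all} and Corollary~\ref{c:one}.)
Let $m=\lfloor\sigma n\rfloor$ for a fixed rational $\sigma\in(0,1)$. With constant advice and locality $O(\log(1/\eps))$, one can map every long $x$ with $C(x)\geq m$ to an $m$-bit string of complexity at least $(1-\eps)m$. This order of locality is optimal. With $\omega(1)$ advice and $\omega(1)$ locality, the output has complexity $m-o(m)$.
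\end{fact}

For linear output length, Zimand's table can therefore be replaced by one layer of parity gates whose fan-in grows arbitrarily slowly. The advice constants in Facts~\ref{f:main}--\ref{f:all} are large. If output length $\Omega(n)$ is enough, advice and locality can both be $O(\log(1/\eps))$, which is optimal for each up to a constant factor (Theorem~\ref{t:both}). We do not treat sources of vanishing rate. We also leave open the question from~\cite{BCH} of attaining the exact advice bound in polynomial time.

\medskip
{\bf Related work.}
The closest construction is the linear somewhere condenser of Li and Zhong~\cite{LZ}. It is built from dimension expanders and is analyzed for general sources through the polynomial Freiman--Ruzsa theorem. With the expanders of Bourgain and Yehudayoff~\cite{BY} its maps have bounded locality. So the bare existence of local extractors with constant advice follows from that work, by iterating a small gain in rate. That argument gives neither the optimal rate nor a comparison with coins for a given matrix. Bogdanov and Guo~\cite{BG} studied sparse extractors with long seeds and statistical error. Their lower bounds use biased coins, an idea we follow in Section~\ref{s:limits}. Permutations have long been used to make errors of bounded Hamming weight look random (see~\cite{Smi}), and sampling positions is known to preserve the entropy rate~\cite{NZ}. Here the source is restricted only by its complexity, the rate has to increase by the optimal amount, and the number of permutations is independent of $n$.

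\medskip
{\bf Discussion of technical aspects.}
The permutations are built in a constant number of rounds. Each round groups a small fraction of the unused positions into $w$-tuples.

Within a round we cut the unused bits into many long blocks. After conditioning on suitable other blocks, most $w$-tuples of blocks are almost independent. This is a version of the pinning argument~\cite{Mon,RT}. Inside a block the entropy may still be located anywhere. We therefore align the $w$ blocks by increasing maps taken from a monotone expander. Monotonicity lets us use the chain rule in all $w$ blocks at once, and expansion makes the conditional entropies of aligned bits almost independent. This is an entropy analogue of the argument by which Dvir and Shpilka~\cite{DS} turn monotone expanders into dimension expanders. Convexity then shows that identical coins are the worst case.

One round proves two estimates: the output is at least as complex as it would be for coins, and no more information is destroyed than for coins. The first estimate is useful when the unused bits have rate above $\sigma$, and the second when they have rate below $\sigma$. A potential function combines them, so that the bound survives until almost all positions are used. A similar pairing of estimates appears in the Maxwell construction of coding theory~\cite{MMU}.

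\section{Preliminaries}

\subsection{Notation and basic facts}

Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $a_+=\max(a,0)$. We write $C(x\mid z)$ for plain conditional complexity and $H$ for Shannon entropy. The \emph{rate of $x\in\zo^n$ given $z$} is $\min(1,C(x\mid z)/n)$. We use the following standard facts.
\begin{itemize}
\item Fewer than $2^{k+1}$ strings satisfy $C(x\mid z)\leq k$.
\item If a set $S\subseteq\zo^n$ can be enumerated from $z$ and $O(\log n)$ more bits, its members satisfy $C(x\mid z)\leq\log|S|+O(\log n)$. Likewise, $C(x\mid z)\leq-\log Q(x)+O(\log n)$ for a distribution $Q$ computable from the same data.
\item For $x,y$ of length $O(n)$ and any $z$, the chain rule $C(x,y\mid z)=C(x\mid z)+C(y\mid x,z)\pm O(\log n)$ holds.
\end{itemize}
We also use McDiarmid's inequality. If a function of independent variables changes by at most $c_i$ with the $i$-th variable, then it exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum c_i^2)$.

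An extractor is an ensemble $E:\zo^n\times\zo^h\to\zo^m$ with $m\leq n$, where $h$ and $m$ are computable from $n$. It is \emph{linear} if every $E(\cdot,\alpha)$ is linear over $\F$. It has \emph{locality} $\ell$ if every output bit of every $E(\cdot,\alpha)$ is computed by a decision tree of depth at most $\ell$. All matrices are over $\F$ and have no more rows than columns.

Hidden constants and the meaning of ``large $n$'' may depend on the universal machine and on parameters declared fixed. They never depend on $x$ or on the condition $z$. Accuracy parameters are taken to be rationals in $(0,1/2]$.

\subsection{Linear maps on independent bits}

Let $M$ have $w$ columns. For $s\in[0,1]^w$ define $\Phi_M(s)=H(MB)$, where $B_1,\dots,B_w$ are independent bits with $H(B_i)=s_i$. This is well defined, since complementing a bit only translates $MB$. We have $\phi_M(\sigma)=\Phi_M(\sigma,\dots,\sigma)/w$.

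Write $a*p=a(1-p)+p(1-a)$ and let $H_2^{-1}$ take values in $[0,1/2]$. Mrs.~Gerber's Lemma of Wyner and Ziv~\cite{WZ} states that $s\mapsto H_2(a*H_2^{-1}(s))$ is convex on $[0,1]$ for every $a\in[0,1]$. The next lemma is a standard consequence (compare~\cite{GNSW}).

\begin{lemma}\label{l:convex}
In each variable separately, $\Phi_M$ is convex, nondecreasing and $1$-Lipschitz. Consequently both $\phi_M(\sigma)$ and $\sigma-\phi_M(\sigma)$ are nondecreasing and $1$-Lipschitz.
\end{lemma}

\begin{proof}
Write $MB=Z+B_iv$, where $v$ is the $i$-th column and $Z$ is independent of $B_i$. The case $v=0$ is trivial. Otherwise, given its coset modulo $\{0,v\}$, the variable $Z$ is a bit $A$ with some parameter $a$. With $p=H_2^{-1}(s_i)$,
\[
H(MB)=H(Z\bmod\{0,v\})+\Ex H_2(a*p).
\]
The function $H_2(a*p)$ is convex in $s_i$ by Mrs.~Gerber's Lemma. It is nondecreasing because $|1-2(a*p)|=|1-2a|(1-2p)$. Finally, $H_2(a*p)-s_i$ is the mutual information between $A$ and $A\oplus B_i$, which does not increase with $p$ by data processing.
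\end{proof}

We will also need the expansion $1-H_2(\frac{1-\rho}{2})=\sum_{k\geq1}\frac{\rho^{2k}}{2k(2k-1)\ln2}$ for $|\rho|\leq1$. It shows that $H_2(\frac{1-\rho}2)$ is a concave decreasing function of $\rho^2$, and that
\begin{equation}\label{e:bias}
\frac{\rho^2}{2\ln 2}\ \leq\ 1-H_2\Big(\frac{1-\rho}{2}\Big)\ \leq\ \rho^2 .
\end{equation}

\subsection{Monotone expanders}

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY}]\label{t:BY}
There are absolute constants $c>0$ and $d$ such that, for every large $b$, one can construct in time polynomial in $b$ partial strictly increasing maps $\psi_1,\dots,\psi_d$ from $[b]$ to $[b]$ with
$|\bigcup_i\psi_i(A)|\geq(1+c)|A|$ for all $A\subseteq[b]$ of size at most $b/2$.
\end{theorem}

\section{Upper bounds for the rate of local and linear extractors}\label{s:limits}

Both proofs use the following observation. If $N$ consists of $n$ independent coins with parameter $p$ and $H_2(p)>\sigma$, then every set of at most $2^{\sigma n+1}$ strings has probability $o(1)$. Hence, for every fixed $s\in\zo^n$, we have $C(s\oplus N)\geq\sigma n$ with probability $1-o(1)$.

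\begin{theorem}\label{t:limit}
Fix $\ell\geq1$, $\sigma\in(0,1)$ and $\eps>0$. Let $E$ be a computable extractor of locality $\ell$ with $m=\omega(h+\log n)$. For every large $n$ there is $x\in\zo^n$ with $C(x)\geq\sigma n$ such that $C(E(x,\alpha))\leq(r_\ell(\sigma)+\eps)m$ for all $\alpha$.
\end{theorem}

\begin{proof}
Choose rationals $p\in(0,1/2)$ and $\theta$ with $H_2(p)>\sigma$ and $r_\ell(H_2(p))<\theta<r_\ell(\sigma)+\eps/2$. Put $\rho=1-2p$. Let $X=S\oplus N$, where $S$ is uniform and $N$ consists of independent coins with parameter $p$.

Fix $\alpha$. Each output bit depends on at most $2^\ell$ positions. Call a position \emph{heavy} if more than $K=2^{\ell+2}/\eps$ output bits depend on it, and \emph{light} otherwise. There are at most $\eps m/4$ heavy positions. Let $Q_j$ be the distribution of the $j$-th output bit given $S$ and the heavy bits of $X$, and let
\[
L_\alpha=\sum_{j=1}^m-\log Q_j\big(E(X,\alpha)_j\big).
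\]
Each summand lies between $0$ and $2^\ell\log(1/p)$.

Condition on $(S_i,N_i)$ at the heavy positions. An output bit becomes a $\pm1$-valued function $f$ of the light bits, of Fourier degree at most $\ell$. Its conditional mean given $S$ is $g(S)=\sum_T\rho^{|T|}\hat f(T)\chi_T(S)$. By Parseval's identity, $\Ex g(S)^2\geq\rho^{2\ell}$. By concavity in the squared bias, the corresponding summand has mean
\[
\Ex H_2\Big(\frac{1-g(S)}2\Big)\leq H_2\Big(\frac{1-\rho^\ell}2\Big)=r_\ell(H_2(p)).
\]
Changing $(S_i,N_i)$ at a light position affects at most $d_i$ summands, where $d_i\leq K$ is the number of output bits that depend on $i$. Since $\sum d_i^2\leq K2^\ell m$, McDiarmid's inequality gives $\Pr[L_\alpha>\theta m]\leq2^{-\Omega(m)}$.

As $h=o(m)$, there is a value $s$ of $S$ for which, with probability at least $1/2$ over $N$, we have $L_\alpha\leq\theta m$ for all $\alpha$. This property of $s$ is decidable, so the first such $s$ is computable from $n$. By the observation above, one of these outcomes $x=s\oplus N$ has $C(x)\geq\sigma n$. The distribution $\prod_jQ_j$ is computable from $n$, $\alpha$ and the heavy bits of $x$. Therefore
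\[
C(E(x,\alpha))\leq\theta m+\eps m/4+h+O(\log n)\leq(r_\ell(\sigma)+\eps)m. \qedhere
\]
\end{proof}

By~\eqref{e:bias}, under the hypotheses of this theorem, output rate $1-\eps$ requires locality $\Omega_\sigma(\log(1/\eps))$.

\begin{theorem}\label{t:linear}
Fix $\sigma\in(0,1)$ and $\eps>0$. Let $E(x,\alpha)=M_\alpha x$ be a computable linear extractor with $h=o(n)$. For every large $n$ there is $x\in\zo^n$ with $C(x)\geq\sigma n$ such that $C(M_\alpha x)\leq(\phi_{M_\alpha}(\sigma)+\eps)n$ for all $\alpha$.
\end{theorem}

\begin{proof}
Choose a rational $p<1/2$ with $\sigma<H_2(p)<\sigma+\eps/2$, and let $N$ be as above. Put $L_\alpha(x)=-\log\Pr[M_\alpha N=M_\alpha x]$. Flipping a bit of $x$ translates the coset $x+\ker M_\alpha$ by a unit vector, so it changes $L_\alpha(x)$ by at most $\log(1/p)$. By Lemma~\ref{l:convex}, $\Ex L_\alpha(N)=H(M_\alpha N)\leq(\phi_{M_\alpha}(\sigma)+\eps/2)n$.

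By McDiarmid's inequality and a union bound, with probability $1-o(1)$ we have $L_\alpha(N)\leq(\phi_{M_\alpha}(\sigma)+3\eps/4)n$ for all $\alpha$, and also $C(N)\geq\sigma n$. Take such an outcome $x$ and use $C(M_\alpha x)\leq L_\alpha(x)+h+O(\log n)$.
\end{proof}

If $M_\alpha x=M^*(\pi_\alpha x)$ for permutations $\pi_\alpha$, then $\phi_{M_\alpha}\leq\phi_M$. So the bound in Fact~\ref{f:main} is tight for every $M$.

\section{From arbitrary strings to coins with constant advice}

In this section $w$ is fixed and $M$ is any matrix with $w$ columns. We write $\Phi=\Phi_M$ and $\phi=\phi_M$. None of the constructions depends on $M$. The exponent in an expression $\eps^{O(1)}$ depends only on $w$.

\begin{definition}
A \emph{monotone table} over $[b]$ is a rectangular array with entries in $[b]^w$ in which, along each row, each of the $w$ coordinates strictly increases. It is \emph{$\eta$-balanced} if a uniformly chosen entry $e$ satisfies
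\[
\Big|\Pr[e\in B_1\times\dots\times B_w]-\prod_{i=1}^w\frac{|B_i|}{b}\Big|\leq\eta
\quad\text{for all }B_1,\dots,B_w\subseteq[b].
\]
\end{definition}

Let $x=(x_1,\dots,x_w)$ consist of $w$ strings of length $b$. An entry $e$ selects the $w$ bits $x[e]=(x_{1,e_1},\dots,x_{w,e_w})$. For a row $a$, let $Y_a(x)$ be the concatenation of the strings $Mx[e]$ over the entries of the row. Let $W_a(x)$ consist of $Y_a(x)$ and all the bits of $x$ that the row does not select.

The first lemma shows that a balanced monotone table treats almost independent strings as if they were coins.

\begin{lemma}\label{l:table}
For every $\eps$ there is $\eta=\eps^{O(1)}$ such that, for every $\gamma\in(0,1)$, there is $\delta=\gamma\eps^{O(1)}$ with the following property. Consider $\eta$-balanced monotone tables over $[b]$, computable from $b$, with $O(1)$ rows and $q=\lfloor\gamma b\rfloor$ columns. Let $b$ be large, and suppose that $x$, $z$ and $s\in[0,1]^w$ satisfy
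\begin{equation}\label{e:indep}
C(x_i\mid z)\leq(s_i+\delta)b\ \text{ for all }i,
\qquad C(x\mid z)\geq\Big(\sum_is_i-\delta\Big)b .
\end{equation}
Then, for a uniformly chosen row $a$,
\[
\Ex_aC(Y_a(x)\mid z)\geq q\big(\Phi(s)-\eps\big),\qquad
\Ex_aC(x\mid W_a(x),z)\leq q\Big(\sum_is_i-\Phi(s)+\eps\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: passing to a distribution.} We use the typical-set method of~\cite{HRSV}. Let $S$ be the set of all $x'$ for which each of the strings $x'_i$, $Y_a(x')$ and $W_a(x')$ has complexity, given $z$, at most that of the corresponding string for $x$. The set $S$ contains $x$ and can be enumerated from $z$ and $O(\log b)$ bits. Let $X=(X_1,\dots,X_w)$ be uniform on $S$. Then $H(X)\geq C(x\mid z)-O(\log b)$. Counting the possible values gives $H(Y_a(X))\leq C(Y_a(x)\mid z)+1$, and similarly for $W_a$. With the chain rule we obtain
\begin{equation}\label{e:transfer}
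C(Y_a(x)\mid z)\geq H(Y_a(X))-1,\qquad
C(x\mid W_a(x),z)\leq H(X\mid W_a(X))+O(\log b).
\end{equation}
Put $k_i=(s_i+\delta)b+1$ and $\delta'=(w+2)\delta$. The variable $X_i$ takes at most $2^{k_i}$ values, and $H(X)\geq\sum k_i-\delta'b$. Hence
\begin{equation}\label{e:corr}
\sum_iH(X_i)-H(X)\leq\delta'b,\qquad H(X_i)\geq k_i-\delta'b .
\end{equation}

\emph{Step 2: the entropy of each block is concentrated.} Let $g_i(j)$ be the entropy of the bit $X_{i,j}$ conditioned on the realized values of $X_{i,1},\dots,X_{i,j-1}$. This is a random variable in $[0,1]$. Put $\bar g_i=\frac1b\sum_jg_i(j)$, and let $L_i$ be minus the logarithm of the probability of the realized value of $X_i$.

The support bound gives $\Pr[L_i>k_i+y]\leq2^{-y}$, so $\Ex(L_i-k_i)_+\leq2$. Since $\Ex L_i=H(X_i)$, it follows from~\eqref{e:corr} that $\Ex|L_i-k_i|\leq\delta'b+4$. Moreover, $L_i-b\bar g_i$ is a sum of $b$ martingale differences. Their variances are bounded, because $p\log^2p$ is bounded on $(0,1]$. Thus $\Ex|L_i-b\bar g_i|=O(\sqrt b)$, and
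\begin{equation}\label{e:conc}
\Ex|\bar g_i-s_i|\leq\delta+\delta'+o(1).
\end{equation}

\emph{Step 3: the chain rule along a row.} For an entry $e$, let $\Pi_e$ consist of the bits $X_{i,j}$ with $i\in[w]$ and $j<e_i$. Let $P_e$ be the conditional distribution of $X[e]$ given $\Pi_e$. Let $Q_e$ be the product, over $i$, of the conditional distributions of $X_{i,e_i}$ given the earlier bits of $X_i$. Writing $MQ_e$ for the image distribution, we have
\[
H(Q_e)=\sum_ig_i(e_i),\qquad H(MQ_e)=\Phi\big(g_1(e_1),\dots,g_w(e_w)\big).
\]
Fix a row $a$. By monotonicity, the selected bits that belong to $\Pi_e$ are exactly those selected by the earlier entries of the row. Therefore
\begin{align}
H(Y_a(X))&\geq\sum_{e\in a}H(MX[e]\mid\Pi_e)=\sum_{e\in a}\Ex H(MP_e),\label{e:row1}\\
H(X\mid W_a(X))&\leq\sum_{e\in a}H(X[e]\mid MX[e],\Pi_e)=\sum_{e\in a}\Ex\big[H(P_e)-H(MP_e)\big].\label{e:row2}
\end{align}

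Now reveal $X$ in the following order. For each entry $e$ of the row in turn, reveal the missing bits of $\Pi_e$ and then $X[e]$. At the end reveal the rest. Apply the chain rule, in this order, to the relative entropy of $X$ with respect to the product of the distributions of the $X_i$. This relative entropy equals $\sum_iH(X_i)-H(X)$, and all terms of the expansion are nonnegative. By~\eqref{e:corr},
\[
\sum_{e\in a}\Ex D(P_e\,\|\,Q_e)\leq\delta'b .
\]
On a set of at most $2^w$ points, distributions at statistical distance $\tau$ differ in entropy by $O(\sqrt\tau)$. So, by Pinsker's and Jensen's inequalities, replacing $P_e$ by $Q_e$ changes the right sides of~\eqref{e:row1} and~\eqref{e:row2} by $O((\delta/\gamma)^{1/4})q$. This is at most $\eps q/4$ for a suitable $\delta=\gamma\eps^{O(1)}$.

\emph{Step 4: averaging over the table.} Fix an outcome of $X$, so that each $g_i$ is a function from $[b]$ to $[0,1]$. Let $F(y)$ be either $\Phi(y)$ or $\sum_iy_i-\Phi(y)$. It takes values in $[0,w]$ and is $1$-Lipschitz in each variable. We compare the average of $F(g_1(e_1),\dots,g_w(e_w))$ over the table with its average over $[b]^w$.

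Rounding each $g_i$ to a multiple of $1/K$ divides $[b]^w$ into at most $(K+1)^w$ product sets. Hence the two averages differ by at most $2w/K+w(K+1)^w\eta$. This is at most $\eps/4$ for $K=\lceil16w/\eps\rceil$ and a suitable $\eta=\eps^{O(1)}$.

On $[b]^w$ the coordinates are independent, so Jensen's inequality applies to one variable at a time. By Lemma~\ref{l:convex}, the average of $\Phi$ is at least $\Phi(\bar g)$, and the average of $\sum_iy_i-\Phi(y)$ is at most $\sum_i\bar g_i-\Phi(\bar g)$. By~\eqref{e:conc}, for small enough $\delta$, replacing $\bar g$ by $s$ costs at most $\eps/4$ in expectation. Finally, the error terms in~\eqref{e:transfer} are below $\eps q/4$ for large $b$.
\end{proof}

Next we construct the tables.

\begin{lemma}\label{l:exist}
For every $\eta$ there is $\gamma=\eta^{O(1)}$, with $\gamma\leq\eta$, such that for large $b$ one can construct in polynomial time an $\eta$-balanced monotone table over $[b]$ with $\lfloor\gamma b\rfloor$ columns and at most $\eta^{-O(1)}$ rows.
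\end{lemma}

\begin{proof}
Take the maps of Theorem~\ref{t:BY}, their inverses, and $2d$ copies of the identity. Define a random walk on $[b]$ as follows: choose one of these $4d$ maps, apply it if it is defined at the current point, and stay otherwise. The walk is symmetric and lazy, and its conductance is at least $c/(4d)$. By Cheeger's inequality, its nontrivial eigenvalues lie in $[0,\lambda]$ for an absolute constant $\lambda<1$.

Choose $L=O(\log(w/\eta))$ with $w\lambda^L\leq\eta/2$, and put $T=(w-1)L$. Start the walk at a uniform point and let $e$ list its positions at times $0,L,\dots,T$. The $L$-step transition matrix is within $\lambda^L$, in operator norm, of the matrix with all entries $1/b$. Replacing its $w-1$ occurrences one at a time shows that $\Pr[e\in\prod_i B_i]$ is within $\eta/2$ of $\prod_i(|B_i|/b)$.

There are $b(4d)^T$ equally likely walks. Group them by the sequence of chosen maps and by the set of steps at which the chosen map was undefined. This gives at most $(8d)^T$ groups. Within a group, each coordinate of $e$ is a strictly increasing function of the starting point.

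Put $\gamma=\eta2^{-T-1}$. Sort each group by starting point, cut it into rows of length $\lfloor\gamma b\rfloor$, and discard the remainder. The discarded fraction of the walks is at most $2^T\gamma=\eta/2$, so the table is $\eta$-balanced. It has at most $2(4d)^T/\gamma$ rows.
\end{proof}

The hypothesis~\eqref{e:indep} can be met in any string by conditioning. We need to do this in two ways, one that does not lower the average rate and one that does not raise it. For a tuple or set $I$ of indices, $x_I$ denotes the corresponding blocks.

\begin{lemma}\label{l:pin}
For every $\delta$ there is $t=\delta^{-O(1)}$, with $t\geq w$, such that the following holds for large $b$. Let $x=x_1\dots x_t$ consist of $t$ blocks of length $b$ and have rate $\sigma$ given $z$. There are $s^+,s^-\in[0,1]^t$ such that:

(a) the average of $s^+$ is at least $\sigma-\delta$, and the average of $s^-$ is at most $\sigma+\delta$;

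(b) for each $s\in\{s^+,s^-\}$, all but a $\delta$ fraction of the tuples $I\in[t]^w$ have distinct entries and admit a set $Z\subseteq[t]\setminus I$ with
\[
C(x_i\mid x_Z,z)\leq(s_i+\delta)b\ \text{ for }i\in I,\qquad
C(x_I\mid x_Z,z)\geq\Big(\sum_{i\in I}s_i-\delta\Big)b .
\]
\end{lemma}

\begin{proof}
Write $f(I\mid J)=C(x_I\mid x_J,z)/b$. Since $t$ is fixed, the relations below hold up to $o(1)$ as $b\to\infty$, and we omit these terms. Let $a_j$ be the mean of $f(i\mid J)$ over a random set $J$ of size $j$ and a random $i\notin J$. Then $1\geq a_0\geq\dots\geq a_{t-1}\geq0$. We take $t=r^2$ for a large integer $r$.

For $s^+$, choose by telescoping $j<r$ with $a_j-a_{j+w}\leq w/r$. For disjoint sets $I,J$ of sizes $w,j$, put
\[
\Gamma=\sum_{i\in I}f(i\mid J)-f(I\mid J)\geq0 .
\]
By the chain rule, its mean is $\sum_{l=0}^{w-1}(a_j-a_{j+l})\leq w^2/r$. Fix $J$ for which the mean over $I$ is at most $w^2/r$. Put $s_i^+=f(i\mid J)$ and $Z=J$. Then $\sum_is_i^+\geq f([t]\mid J)\geq\sigma t-r$, and the inequalities in (b) hold whenever $\Gamma\leq\delta/2$.

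For $s^-$, choose $j<r$ with $a_{t-j-w}-a_{t-j-1}\leq w/r$. For disjoint $I,J$ of sizes $w,j$, put $Z=[t]\setminus(I\cup J)$. Define $s_i^-=f(i\mid[t]\setminus(J\cup\{i\}))$ for $i\notin J$ and $s_i^-=0$ for $i\in J$. Put
\[
\Gamma=f(I\mid Z)-\sum_{i\in I}s_i^- .
\]
In any chain-rule expansion of $f(I\mid Z)$, the term belonging to $i$ is at least $s_i^-$. Hence $\Gamma\geq0$. Starting the expansion with $i$ also gives $f(i\mid Z)\leq s_i^-+\Gamma$. So the inequalities in (b) again hold whenever $\Gamma\leq\delta/2$. The mean of $\Gamma$ is $\sum_{l=1}^w(a_{t-j-l}-a_{t-j-1})\leq w^2/r$, and we fix $J$ as before. The same chain-rule comparison gives $\sum_is_i^-\leq f([t]\setminus J\mid\emptyset)\leq\sigma t$.

In both cases a uniform $I\in[t]^w$ has a repeated entry or meets $J$ with probability at most $(w^2+wr)/t$. Among the remaining tuples, Markov's inequality bounds the fraction with $\Gamma>\delta/2$ by $2w^2/(r\delta)$. It suffices to take $r=\lceil10w^2/\delta^2\rceil$.
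\end{proof}

We can now analyze one round. A \emph{move} of size $u$ on $N$ positions is a sequence of $u/w$ disjoint ordered $w$-tuples of distinct positions. For a move $\mu$ and $x\in\zo^N$, let $Y_\mu(x)$ be obtained by applying $M$ to each tuple. Let $W_\mu(x)$ consist of $Y_\mu(x)$ and the $N-u$ unused bits.

\begin{lemma}\label{l:round}
For every $\eps$ and large $N$, one can construct in polynomial time a list of at most $\eps^{-O(1)}$ moves of a common size $u$, where $u=\Omega(N)$ and $u\leq\eps N$, with the following property. If $x\in\zo^N$ has rate $\sigma$ given $z$, then
\[
\Ex_\mu C(Y_\mu(x)\mid z)\geq u\big(\phi(\sigma)-\eps\big),\qquad
\Ex_\mu C(x\mid W_\mu(x),z)\leq u\big(\sigma-\phi(\sigma)+\eps\big).
\]
\end{lemma}

\begin{proof}
We choose the constants in the following order. Take $\eta\leq\eps$ from Lemma~\ref{l:table} with accuracy $\eps/2$, then $\gamma$ from Lemma~\ref{l:exist}, then $\delta\leq\eps/10$ from Lemma~\ref{l:table}, and then $t$ from Lemma~\ref{l:pin}. Cut $x$ into $t$ blocks of length $b=\lfloor N/t\rfloor$. The fewer than $t$ remaining bits stay unused and affect the rate by $o(1)$.

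A move is given by a tuple $I$ of $w$ distinct blocks and a row of the table over $[b]$. It consists of the tuples of positions that the row selects in $x_I$. Its size is $u=w\lfloor\gamma b\rfloor\leq\eps N$, and there are at most $t^w\eta^{-O(1)}$ moves.

Suppose $I$ satisfies Lemma~\ref{l:pin}(b) for $s^+$. Apply Lemma~\ref{l:table} to $x_I$ with the condition $(x_Z,z)$. Removing $x_Z$ from the condition cannot lower a complexity by more than $O(1)$. So the mean of $C(Y_\mu(x)\mid z)$ over the rows is at least $\frac uw(\Phi(s_I^+)-\eps/2)-O(1)$.

Suppose next that $I$ satisfies (b) for $s^-$. All bits outside $x_I$, including $x_Z$, are part of $W_\mu(x)$. So Lemma~\ref{l:table} bounds the mean of $C(x\mid W_\mu(x),z)$ over the rows by $\frac uw(\sum_{i\in I}s_i^--\Phi(s_I^-)+\eps/2)+O(\log N)$.

For uniform $I\in[t]^w$, Lemma~\ref{l:convex}, Jensen's inequality and Lemma~\ref{l:pin}(a) give
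\[
\frac1w\Ex\Phi(s_I^+)\geq\phi(\sigma)-\delta,\qquad
\frac1w\Ex\Big[\sum_{i\in I}s_i^--\Phi(s_I^-)\Big]\leq\sigma-\phi(\sigma)+\delta .
\]
Both complexities in the statement lie between $0$ and $u+O(\log N)$. Hence the exceptional tuples and the restriction to distinct entries together cost at most $2\delta u+O(\log N)$. The total error is at most $(\eps/2+3\delta+o(1))u\leq\eps u$.
\end{proof}

We are ready to prove Fact~\ref{f:main}. We prove it relative to an arbitrary condition $z$, which the extractor does not see.

\begin{theorem}\label{t:main}
For every $w$ and $\eps>0$ there are a constant $h$ and permutations $\pi_\alpha$ of $[n]$, for $\alpha\in\zo^h$, computable in time polynomial in $n$, with the following property. For every large $n$, every matrix $M$ with $w$ columns, every $x\in\zo^n$ and every $z$, if $x$ has rate $\sigma$ given $z$, then
\[
\Ex_\alpha\, C\big(M^*(\pi_\alpha x)\mid z\big)\geq\big(\phi_M(\sigma)-\eps\big)n .
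\]
\end{theorem}

\begin{proof}
We prove the bound with $7\eps$ in place of $\eps$. Let $R$ be the set of unused positions, initially $[n]$, and put $N=|R|$. While $N\geq\eps n$, choose a uniform move on $R$ from the list of Lemma~\ref{l:round} with accuracy $\eps^3$, and remove its positions from $R$. The permutation lists the chosen tuples in order, followed by the remaining positions.

Each round removes a constant fraction of $R$, so there are $O(1)$ rounds. The values of $N$, and hence the lengths of the lists, do not depend on the choices. Thus the process has $D=O(1)$ equally likely outcomes.

Let $y$ be the output of $M$ on the tuples chosen so far, and let $x_R$ be the string of unused bits. Define
\[
A=C(y\mid z)-\phi(\sigma)(n-N),\qquad
B=C(y,x_R\mid z)-\phi(\sigma)(n-N)-\sigma N,
\]
and put $\Delta=B-A$. We omit $O(\log n)$ terms, which arise $O(1)$ times. Initially $A=B=0$. If $\tau$ is the rate of $x_R$ given $(y,z)$, then $\Delta=(\tau-\sigma)N$.

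By the chain rule, a move $\mu$ of size $u$ increases $A$ and $B$ by
\[
a=C(Y_\mu(x_R)\mid y,z)-\phi(\sigma)u,\qquad
a'=(\sigma-\phi(\sigma))u-C(x_R\mid W_\mu(x_R),y,z),
\]
respectively. Both increments have absolute value at most $u$. Apply Lemma~\ref{l:round} to $x_R$ with the condition $(y,z)$. Since $\phi(s)$ and $s-\phi(s)$ are nondecreasing and $1$-Lipschitz, the expectations over the current move satisfy
\begin{equation}\label{e:drift}
\Ex a\geq-u\Big(\eps^3+\frac{(-\Delta)_+}{N}\Big),\qquad
\Ex a'\geq-u\Big(\eps^3+\frac{\Delta_+}{N}\Big).
\end{equation}
So the smaller of $A$ and $B$ has almost no downward drift. To use this, put $\kappa=\eps^2n$ and consider the smoothed minimum
\[
P=\tfrac12\Big(A+B-\sqrt{\Delta^2+\kappa^2}\Big)\leq\min(A,B).
\]
Its partial derivatives in $A$ and $B$ are $\lambda$ and $1-\lambda$, where $\lambda=\frac12(1+\Delta/\sqrt{\Delta^2+\kappa^2})\in[0,1]$. We have
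\[
\lambda(-\Delta)_++(1-\lambda)\Delta_+
=\frac{|\Delta|}{2}\Big(1-\frac{|\Delta|}{\sqrt{\Delta^2+\kappa^2}}\Big)\leq\frac\kappa2 .
\]
The second derivative of $\sqrt{\Delta^2+\kappa^2}$ is at most $1/\kappa$, and $\Delta$ changes by at most $2u$. By Taylor's formula and~\eqref{e:drift}, the expected change of $P$ in one round is at least
\[
-u\Big(\eps^3+\frac{\kappa}{2N}+\frac u\kappa\Big)\geq-3\eps u,
\]
where we used $N\geq\eps n$ and $u\leq\eps^3n$.

Initially $P=-\kappa/2$, and the sizes of the moves add up to at most $n$. At the end, therefore, $\Ex A\geq\Ex P\geq-4\eps n$. At that point $N<\eps n$, so $\Ex C(y\mid z)\geq(\phi(\sigma)-5\eps)n$. The string $y$ is a prefix of the full output, so the same bound holds for the full output, up to $O(\log n)$.

Finally, take a constant $h$ with $2^h\geq D/\eps$ for all large $n$, and let $\alpha$ select the outcome numbered $\alpha\bmod D$. The resulting distribution is within $\eps$ of uniform, which costs at most $\eps n+O(1)$ more.
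\end{proof}

\section{Local extractors with small advice}

The positive half of Fact~\ref{f:local} is now immediate.

\begin{theorem}\label{t:parity}
For every $\ell\geq1$ and $\eps>0$ there is a polynomial-time extractor $E$ with constant advice whose $m=\lfloor n/\ell\rfloor$ output bits are parities of disjoint $\ell$-tuples, and which has the following property. For large $n$, every $\sigma\in[0,1]$ and every $x$ with $C(x)\geq\sigma n$, there is $\alpha$ with $C(E(x,\alpha))\geq(r_\ell(\sigma)-\eps)m$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:main} with $w=\ell$, accuracy $\eps/\ell$ and $M=(1\ \cdots\ 1)$. For this matrix, $\phi_M=r_\ell/\ell$.
\end{proof}

To extract all the randomness, we need only a sparse matrix that does so for coins.

\begin{lemma}\label{l:sparse}
For every rational $\sigma\in(0,1)$ and every $\eps$ there are $w$ and a $\sigma w\times w$ matrix $M$, with $O_\sigma(\log(1/\eps))$ ones in each row, such that $\phi_M(\sigma)\geq\sigma-\eps$.
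\end{lemma}

The proof is a random coding argument in the style of Gallager~\cite{Gal} (see also~\cite{BG}), and is given in the Appendix. We now prove Fact~\ref{f:all}.

\begin{theorem}\label{t:all}
Fix a rational $\sigma\in(0,1)$ and $\eps$, and let $m=\lfloor\sigma n\rfloor$. There is a polynomial-time linear extractor $E:\zo^n\times\zo^h\to\zo^m$, with constant $h$ and locality $O_\sigma(\log(1/\eps))$, such that for large $n$ and all $x$ and $z$, all but an $\eps$ fraction of the advice strings satisfy
\[
C(E(x,\alpha)\mid z)\geq\min\big(C(x\mid z),m\big)-\eps n .
\]
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{l:sparse} and the permutations from Theorem~\ref{t:main}, both with accuracy $\eps^2/4$. Let $E(x,\alpha)$ be $M^*(\pi_\alpha x)$, padded with zeros to length $m$. By Lemma~\ref{l:convex}, $\phi_M(s)\geq\min(s,\sigma)-\eps^2/4$ for all $s$. Hence the difference $\min(C(x\mid z),m)-C(E(x,\alpha)\mid z)$ has mean at most $\eps^2n/2+O(1)$. It is always at least $-O(\log n)$, so Markov's inequality finishes the proof.
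\end{proof}

The same maps also compress. If $C(x\mid z)\leq m$, the chain rule gives $C(x\mid E(x,\alpha),z)\leq\eps n+O(\log n)$ for all but an $\eps$ fraction of the $\alpha$.

\begin{corollary}\label{c:one}
Let $m(n)$, $h(n)$ and $\ell(n)$ be at most $n$ and computable in time polynomial in $n$. Suppose $m=\Omega(n)$, $h=\omega(1)$ and $\ell=\omega(1)$. There is a polynomial-time linear extractor $E:\zo^n\times\zo^h\to\zo^m$ of locality $\ell$ such that every $x$ with $C(x)\geq m$ satisfies $C(E(x,\alpha))\geq m-o(m)$ for a $1-o(1)$ fraction of the $\alpha$.
\end{corollary}

\begin{proof}
For $j\geq2$ consider the extractors of Theorem~\ref{t:all} with $\eps=1/j$ and $\sigma\in\{1/j,\dots,(j-1)/j\}$. All choices in the proofs are effective, and the exponent in the running time is absolute. So we can compute a number $K_j$ that bounds their advice lengths, their localities, their thresholds for $n$, and the constant factors in their running times.

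On length $n$, compute $K_2,K_3,\dots$ for $n$ steps, and take the largest $j$ found with $K_j\leq\min(h(n),\ell(n))$. Then $j\to\infty$. Use the largest available $\sigma\leq m/n$, pad the output with zeros, and ignore the surplus advice. The loss in complexity is $O(n/j)=o(m)$.
\end{proof}

For $m=\lfloor\sigma n\rfloor$ with $\sigma<1$, neither growth condition can be dropped. Bounded advice is excluded by~\cite[Theorem~3.2]{Zim}, which shows that output rate $1-\eps$ requires $\eps\geq(1-\sigma)/(2^{h+1}-1)-o(1)$ when $m=\omega(h+\log n)$. Bounded locality, with $o(m)$ advice, is excluded by Theorem~\ref{t:limit}. Our last result meets both lower bounds at once, up to constant factors, at the price of a shorter output.

\begin{theorem}\label{t:both}
Fix $\sigma\in(0,1)$ and $\eps$. There is a polynomial-time linear extractor $E$ with advice length and locality both $O_\sigma(\log(1/\eps))$, and output length $m=\Omega_{\sigma,\eps}(n)$, such that for large $n$ every $x$ with $C(x)\geq\sigma n$ has an $\alpha$ with $C(E(x,\alpha))\geq(1-\eps)m$.
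\end{theorem}

\begin{proof}
Use the first inequality of Lemma~\ref{l:round} with $M=(1\ 1)$ and accuracy $\xi/2$. It gives a linear step of locality $2$, with $O(\log(1/\xi))$ bits of advice, that takes rate at least $s$ to rate at least $r_2(s)-\xi$ and shrinks the length by a constant factor.

The function $r_2$ is continuous and increasing, and $r_2(s)>s$ on $(0,1)$. So $O_\sigma(1)$ steps, with accuracy depending only on $\sigma$, reach rate $5/6$. By~\eqref{e:bias}, $1-r_2(1-d)\leq(2\ln2)^2d^2\leq2d^2$. Hence a step with $\xi=d^2$ takes rate $1-d$ to rate $1-3d^2$. After $j$ further steps the rate is at least $1-d_j$, where $3d_j=2^{-2^j}$.

Stop at the first $j$ with $2^{-2^j}\leq\eps$. These $j$ steps multiply the locality by $2^j=O(\log(1/\eps))$ and use $\sum_{i<j}O(2^i)=O(\log(1/\eps))$ bits of advice.
\end{proof}

\appendix
\section{Appendix}

{\bf Proof of Lemma~\ref{l:sparse}.}
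We prove the bound with $4\eps$ in place of $\eps$. Put $\delta_0=H_2^{-1}(\eps)$ and $\delta_1=H_2^{-1}(\sigma/2)$. Since $H_2(\delta)\leq2\sqrt\delta$, we have $\delta_0\geq\eps^2/4$. So we can choose an odd $\ell=O_\sigma(\log(1/\eps))$ with
\[
\sigma\ell/2\geq\log(e/\delta_0)\qquad\text{and}\qquad e^{-2\delta_1\ell}\leq\eps .
\]
Let $w$ be large, with $\sigma w$ an integer. Choose each of the $\sigma w$ rows of $M$ independently, as the sum of $\ell$ independent uniform unit vectors.

Let $x,x'$ be at Hamming distance $\delta w$. Since $\ell$ is odd, one row gives them the same value with probability
\[
\frac{1+(1-2\delta)^\ell}{2}\leq\frac{1+e^{-2\delta\ell}}2\leq2^{-\min(\delta\ell,1)/2}.
\]
The last inequality holds because $\log\frac{1+e^{-2s}}2$ is convex and decreasing in $s$, vanishes at $0$, and is below $-1/2$ at $1$.

Let $B$ consist of $w$ independent coins of entropy $\sigma$. Take a set $T$ with $|T|\leq2^{(\sigma+\eps)w}$ and $\Pr[B\notin T]=o(1)$. For fixed $x$, we bound the expected number of $x'\in T$ with $Mx'=Mx$ according to their distance $\delta w$ from $x$.
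\begin{itemize}
\item There are at most $2^{\eps w}$ strings with $\delta\leq\delta_0$.
\item For $\delta_0<\delta\leq\delta_1$, we have both $H_2(\delta)\leq\sigma/2$ and $H_2(\delta)\leq\delta\log(e/\delta_0)\leq\sigma\delta\ell/2$. So each such distance contributes at most $2^{H_2(\delta)w-\sigma w\min(\delta\ell,1)/2}\leq1$.
\item The strings with $\delta>\delta_1$ contribute at most $|T|\,2^{-\sigma w}(1+\eps)^{w}\leq2^{3\eps w}$.
\end{itemize}
Hence there is a matrix $M$ for which the mean, over $B$, of the number of $x'\in T$ with $Mx'=MB$ is at most $(w+2)2^{3\eps w}$. Conditioning on whether $B\in T$ and using Jensen's inequality, we get $H(B\mid MB)\leq3\eps w+o(w)$. For large $w$ it follows that $H(MB)\geq(\sigma-4\eps)w$. \qed

\end{document}
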